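# A SHORT PROOF OF CONVERGENCE FOR A PERTURBED ISHIKAWA ALGORITHM WITH (H, η)-MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the existence, uniqueness and convergence theorems of Shen and Pang for a system of two variational inclusions in a Hilbert space. We keep their Lipschitz and monotonicity assumptions, vanishing errors and convergence of the resolvents at the solution, and we weaken their conditions on the constants. Both theorems follow from one Lipschitz estimate in a weighted maximum norm.

**AMS Subject Classification:** 47J20, 47J25, 49J40

**Key Words:** variational inclusions, $(H,\eta)$-monotone operator, Ishikawa iteration with errors, weighted maximum norm, invariant ball

## 1. Introduction

In 2011, Shen and Pang [1], building on Huang [2] and on Fang, Huang and Thompson [3], proved the strong convergence of a perturbed Ishikawa algorithm for a system of variational inclusions with $(H,\eta)$-monotone operators. Related systems are treated in [4, 5]. The proof in [1], which is the only earlier proof of this theorem known to us, first obtains the solution from a contraction in the sum norm. It then estimates the inner and outer steps of each component afresh and substitutes one estimate into the other. The resulting cross terms are absorbed by using that certain monotonicity constants tend to infinity, and a lemma on recursive inequalities, stated without proof, finishes the argument.

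We use a weighted maximum norm, whose weights are the two coupling constants of the system. One estimate (Lemma 3.1) then gives both existence and convergence. The balls of this norm are convex Cartesian products, so the inner step only has to stay inside a ball. This removes the substitution, the cross terms and the lemma on sequences. The only theorem we quote is Banach's contraction principle. Corollary 4.1 recovers Theorems 3.1 and 4.1 of [1] in full.

The individual tools are known. Lemma 2.1 is the resolvent estimate of [3], and the small step in Theorem 3.1 is Zarantonello's contractive averaging [6]. Weighted maximum norms and invariant product sets come from the theory of asynchronous iterations, see [7, 8] and, for iterations with errors, [9]. Our contribution is to apply them, with explicit weights, to the algorithm of [1].

## 2. Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space. We exclude the trivial case $\mathcal H=\{0\}$.

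**Definition 2.1.** Consider $\eta:\mathcal H\times\mathcal H\to\mathcal H$, $H:\mathcal H\to\mathcal H$ and $M:\mathcal H\to2^{\mathcal H}$. The inequalities below are required for all $u,v\in\mathcal H$.

(i) $\eta$ is $\sigma$-Lipschitz if $\|\eta(u,v)\|\le\sigma\|u-v\|$.

(ii) $H$ is $\gamma$-strongly $\eta$-monotone if $\langle Hu-Hv,\eta(u,v)\rangle\ge\gamma\|u-v\|^2$.

(iii) $M$ is $(H,\eta)$-monotone if $\langle x-y,\eta(u,v)\rangle\ge0$ whenever $x\in Mu$ and $y\in Mv$, and $H+\lambda M$ is onto for every $\lambda>0$.

**Definition 2.2.** For $A,B:\mathcal H\to\mathcal H$, we call $B$ $r$-strongly monotone with respect to $A$ if $\langle Au-Av,Bu-Bv\rangle\ge r\|u-v\|^2$ for all $u,v$. When $A$ is the identity $I$, we simply call $B$ $r$-strongly monotone.

If, in this situation, $A$ is $\tau$-Lipschitz and $B$ is $s$-Lipschitz, then expanding the square shows that for $t>0$

$$\|(A-tB)u-(A-tB)v\|^2\le(\tau^2-2tr+t^2s^2)\|u-v\|^2. \tag{1}$$

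**Lemma 2.1.** *Suppose that $\eta$ is $\sigma$-Lipschitz, $H$ is $\gamma$-strongly $\eta$-monotone with $\gamma>0$, and $M$ is $(H,\eta)$-monotone. For each $\lambda>0$, the resolvent $R^{H,\eta}_{M,\lambda}=(H+\lambda M)^{-1}$ is everywhere defined, single-valued and $(\sigma/\gamma)$-Lipschitz.*

*Proof.* It is everywhere defined because $H+\lambda M$ is onto. If $x\in Hu+\lambda Mu$ and $y\in Hv+\lambda Mv$, then

$$\gamma\|u-v\|^2\le\langle Hu-Hv,\eta(u,v)\rangle\le\langle x-y,\eta(u,v)\rangle\le\sigma\|x-y\|\,\|u-v\|,$$

which gives the other two assertions. □

## 3. The System of Variational Inclusions and Its Solution

The problem studied in [1] asks for $a,b\in\mathcal H$ with

$$0\in F(a,b)+M(f(a)),\qquad 0\in G(a,b)+N(g(b)). \tag{2}$$

Here $F,G,\eta:\mathcal H\times\mathcal H\to\mathcal H$, $\;f,g,H_1,H_2:\mathcal H\to\mathcal H$ and $M,N:\mathcal H\to2^{\mathcal H}$. From now on we impose the assumptions that [1] makes on these operators. All constants are positive.

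**(A1)** $\eta$ is $\sigma$-Lipschitz. For $i=1,2$, $H_i$ is $\gamma_i$-strongly $\eta$-monotone and $\tau_i$-Lipschitz. $M$ is $(H_1,\eta)$-monotone and $N$ is $(H_2,\eta)$-monotone.

**(A2)** $f$ is $\zeta_1$-strongly monotone and $\xi_1$-Lipschitz, and $g$ is $\zeta_2$-strongly monotone and $\xi_2$-Lipschitz.

**(A3)** Each $F(\cdot,y)$ is $s_1$-Lipschitz and $r_1$-strongly monotone with respect to $H_1\circ f$, and each $F(x,\cdot)$ is $\theta_1$-Lipschitz. Each $G(x,\cdot)$ is $s_2$-Lipschitz and $r_2$-strongly monotone with respect to $H_2\circ g$, and each $G(\cdot,y)$ is $\theta_2$-Lipschitz.

Fix $\rho,\lambda>0$. Put $k_i(t)=\sqrt{1-2t\zeta_i+t^2\xi_i^2}$ and

$$
\begin{aligned}
m_1&=\frac{\sigma}{\gamma_1}\sqrt{\tau_1^2\xi_1^2-2\rho r_1+\rho^2s_1^2},& w_1&=\frac{\sigma\rho\theta_1}{\gamma_1},& \ell_1&=m_1+w_2,\\
m_2&=\frac{\sigma}{\gamma_2}\sqrt{\tau_2^2\xi_2^2-2\lambda r_2+\lambda^2s_2^2},& w_2&=\frac{\sigma\lambda\theta_2}{\gamma_2},& \ell_2&=m_2+w_1.
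\end{aligned}
$$

We give $\mathcal H\times\mathcal H$ the complete norm

$$\|(x,y)\|_w=\max\{\|x\|/w_1,\ \|y\|/w_2\}.$$

Call a pair of maps $H_1',H_2':\mathcal H\to\mathcal H$ *admissible*, with constants $\gamma_1',\gamma_2'>0$, if each $H_i'$ is $\gamma_i'$-strongly $\eta$-monotone, $M$ is $(H_1',\eta)$-monotone and $N$ is $(H_2',\eta)$-monotone. For such a pair and $t>0$, define $T=(P,Q)$ on $\mathcal H\times\mathcal H$ by

$$
\begin{aligned}
P(x,y)&=x-tf(x)+tR^{H_1',\eta}_{M,\rho}\big[H_1(f(x))-\rho F(x,y)\big],\\
Q(x,y)&=y-tg(y)+tR^{H_2',\eta}_{N,\lambda}\big[H_2(g(y))-\lambda G(x,y)\big].
\end{aligned}\tag{3}
$$

**Lemma 3.1.** *Under (A1)–(A3), the map $T$ is Lipschitz for $\|\cdot\|_w$ with constant*

$$\max_{i=1,2}\{k_i(t)+t\ell_i\gamma_i/\gamma_i'\}.$$

*Proof.* By (1), $I-tf$ is $k_1(t)$-Lipschitz, and the bracket in $P$ is $(\gamma_1m_1/\sigma)$-Lipschitz in $x$. The same bracket is Lipschitz in $y$ with constant $\rho\theta_1=\gamma_1w_1/\sigma$. Let $D=\|(x,y)-(x',y')\|_w$, so that $\|x-x'\|\le w_1D$ and $\|y-y'\|\le w_2D$. Lemma 2.1 gives

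$$
\begin{aligned}
\|P(x,y)-P(x',y')\|&\le k_1(t)w_1D+t\frac{\gamma_1}{\gamma_1'}(m_1w_1+w_1w_2)D\\
&=w_1\Big(k_1(t)+t\ell_1\frac{\gamma_1}{\gamma_1'}\Big)D.
\end{aligned}
$$

Exchanging the roles of the two components gives the bound for $Q$. □

**Theorem 3.1.** *If (A1)–(A3) hold and*

$$\ell_1<\zeta_1,\qquad \ell_2<\zeta_2, \tag{4}$$

*then (2) has exactly one solution.*

*Proof.* Take $H_i'=H_i$ and $\gamma_i'=\gamma_i$. At $t=0$, the function $k_i(t)+t\ell_i$ has value $1$ and derivative $\ell_i-\zeta_i<0$. So for small $t>0$ the map $T$ is a contraction by Lemma 3.1, and it has exactly one fixed point. A pair $(a,b)$ is fixed precisely when

$$f(a)=R^{H_1,\eta}_{M,\rho}[H_1(f(a))-\rho F(a,b)],\qquad g(b)=R^{H_2,\eta}_{N,\lambda}[H_2(g(b))-\lambda G(a,b)]. \tag{5}$$

By the definition of the resolvents, (5) says that $-\rho F(a,b)\in\rho M(f(a))$ and $-\lambda G(a,b)\in\lambda N(g(b))$. This is (2). □

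## 4. The Perturbed Ishikawa Algorithm and Its Convergence

**Algorithm 4.1.** For $n\ge0$, let $H_1^{(n)},H_2^{(n)}$ be an admissible pair with constants $\gamma_1^{(n)},\gamma_2^{(n)}$, and let $T_n=(P_n,Q_n)$ be the map (3) for this pair and $t=1$. Take $\alpha_n,\beta_n\in[0,1]$ with $\sum_n\alpha_n=\infty$, and errors $p_n,q_n,d_n,f_n\in\mathcal H$. Starting from any $(a_0,b_0)$, set

$$
\begin{aligned}
u_n&=(1-\beta_n)a_n+\beta_n\big(P_n(a_n,b_n)+q_n\big),\\
v_n&=(1-\beta_n)b_n+\beta_n\big(Q_n(a_n,b_n)+f_n\big),\\
a_{n+1}&=(1-\alpha_n)a_n+\alpha_n\big(P_n(u_n,b_n)+p_n\big),\\
b_{n+1}&=(1-\alpha_n)b_n+\alpha_n\big(Q_n(a_n,v_n)+d_n\big).
\end{aligned}
$$

This is the scheme (7)–(8) of [1]. There, the $(H_1^{(n)},\eta)$-monotonicity of $M$ and the $(H_2^{(n)},\eta)$-monotonicity of $N$ are part of the definition of the resolvents used. That paper also requires $\gamma_i^{(0)}=\gamma_i$ and $\gamma_i^{(n)}\uparrow\infty$, which we do not impose.

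**Theorem 4.1.** *Let (A1)–(A3) and (4) hold, and let $(a,b)$ be the solution of (2). In Algorithm 4.1, suppose that $p_n,q_n,d_n,f_n\to0$, that*

$$
\begin{aligned}
R^{H_1^{(n)},\eta}_{M,\rho}[H_1(f(a))-\rho F(a,b)]&\to R^{H_1,\eta}_{M,\rho}[H_1(f(a))-\rho F(a,b)],\\
R^{H_2^{(n)},\eta}_{N,\lambda}[H_2(g(b))-\lambda G(a,b)]&\to R^{H_2,\eta}_{N,\lambda}[H_2(g(b))-\lambda G(a,b)],
\end{aligned}\tag{6}
$$

*and that*

$$\limsup_{n\to\infty}\big(k_i(1)+\ell_i\gamma_i/\gamma_i^{(n)}\big)<1,\qquad i=1,2. \tag{7}$$

*Then $a_n\to a$ and $b_n\to b$ in norm.*

*Proof.* Write $z=(a,b)$ and $D_n=\|(a_n,b_n)-z\|_w$. Let $B(r)$ be the closed $\|\cdot\|_w$-ball of radius $r$ about $z$. By (5) and (6), $T_nz\to z$. By Lemma 3.1 and (7), there is $c\in(0,\frac12)$ such that $T_n$ is $(1-2c)$-Lipschitz for all large $n$.

Fix $\delta>0$. For all $n$ beyond some $n_0$, the two maps $T_n+(q_n,f_n)$ and $T_n+(p_n,d_n)$ are $(1-2c)$-Lipschitz and move $z$ by at most $c\delta$. For such $n$, put $r=\max\{D_n,\delta\}$. Since $(1-2c)r+c\delta\le(1-c)r$,

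$$\text{both maps send }B(r)\text{ into }B((1-c)r). \tag{8}$$

The ball $B(r)$ contains $(a_n,b_n)$. It is convex, so by (8) it contains $(u_n,v_n)$. It is a Cartesian product, so it also contains $(u_n,b_n)$ and $(a_n,v_n)$. Applying (8) at these last two points, in the first and second component respectively, we get

$$D_{n+1}\le(1-\alpha_n)r+\alpha_n(1-c)r=(1-c\alpha_n)\max\{D_n,\delta\}.$$

Thus, for $n>n_0$, if $D_n>\delta$ then $D_{n+1}\le D_n-c\delta\alpha_n$, and if $D_n\le\delta$ then $D_{n+1}\le\delta$. The first case cannot last forever, because $\sum_n\alpha_n=\infty$. Hence $D_n\le\delta$ for all large $n$. As $\delta$ was arbitrary, $D_n\to0$. □

It remains to check that the hypotheses of [1] imply ours. Condition (3) of [1], divided by $\gamma_1\gamma_2$, reads

$$\sqrt{1-2\zeta_i^{\,j}+\xi_i^2}+\ell_i<1,\qquad i=1,2, \tag{9}$$

with exponent $j=2$. The proofs in [1] use it with $j=1$, so the square appears to be a misprint. We cover both readings.

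**Corollary 4.1** (Theorems 3.1 and 4.1 of [1]). *Let (A1)–(A3) hold, together with (9) for $j=1$ or for $j=2$. Then (2) has exactly one solution $(a,b)$. Suppose further that $\zeta_i>\xi_i^2/2$ and $\gamma_i^{(n)}\to\infty$ for $i=1,2$, that $p_n,q_n,d_n,f_n\to0$, and that (6) holds. Then the iterates $(a_n,b_n)$ of Algorithm 4.1 converge in norm to $(a,b)$.*

*Proof.* If $\zeta_i\ge1$, then (9) gives $\ell_i<1\le\zeta_i$. If $\zeta_i<1$, then $\zeta_i^{\,j}\le\zeta_i\le\xi_i$, the last inequality coming from (A2) and Cauchy–Schwarz. The root in (9) is then at least $1-\zeta_i$, and again $\ell_i<\zeta_i$. So (4) holds and Theorem 3.1 applies. Under the further assumptions, the upper limit in (7) equals $\sqrt{1-2\zeta_i+\xi_i^2}<1$, so Theorem 4.1 applies. □

**Remark 4.1.** If (9) holds with $j=1$, then (7) follows already from $\gamma_i^{(n)}\ge\gamma_i$. In that case Theorem 4.1 also covers the choice $H_i^{(n)}=H_i$, for which (6) is automatic. The requirement $\gamma_i^{(n)}\uparrow\infty$ excludes this choice in [1].

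## References

[1] J. Shen, L.-P. Pang, An Ishikawa type perturbed iterative algorithm for a system of variational inclusions with $(H,\eta)$-monotone operators, *International Journal of Pure and Applied Mathematics*, **70**, No. 6 (2011), 865-872.

[2] N.J. Huang, Mann and Ishikawa type perturbed iterative algorithms for generalized nonlinear implicit quasi-variational inclusions, *Computers and Mathematics with Applications*, **35**, No. 10 (1998), 1-7.

[3] Y.P. Fang, N.J. Huang, H.B. Thompson, A new system of variational inclusions with $(H,\eta)$-monotone operators in Hilbert spaces, *Computers and Mathematics with Applications*, **49** (2005), 365-374.

[4] J.-W. Peng, D.-L. Zhu, X.-P. Zheng, Existence of solutions and convergence of a multistep iterative algorithm for a system of variational inclusions with $(H,\eta)$-accretive operators, *Fixed Point Theory and Applications*, **2007** (2007), Article ID 93678.

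[5] Z. Liu, J.S. Ume, S.M. Kang, On a system of nonlinear variational inclusions with $H_{h,\eta}$-monotone operators, *Abstract and Applied Analysis*, **2012** (2012), Article ID 643828.

[6] E.H. Zarantonello, *Solving Functional Equations by Contractive Averaging*, Technical Summary Report 160, Mathematics Research Center, University of Wisconsin, Madison (1960).

[7] M.N. El Tarazi, Some convergence results for asynchronous algorithms, *Numerische Mathematik*, **39** (1982), 325-340.

[8] D.P. Bertsekas, J.N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice Hall, Englewood Cliffs (1989).

[9] P. Spiteri, J.-C. Miellou, D. El Baz, Perturbation of parallel asynchronous linear iterations by floating point errors, *Electronic Transactions on Numerical Analysis*, **13** (2002), 38-55.
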